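# Model Revision under Uncertain Test Distributions: Relating Model Size to the Benefit of Reweighing

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified model can be protected against covariate shift by reweighing the training data, or by enlarging the model class until reweighing no longer helps. We ask how many features the second remedy needs. Consider a linear class of dimension $d$, squared loss, and an adversary that mixes $k$ reweighing functions, each varying by a factor of at most $\Gamma$. The classical Kantorovich bound on the relative cost of not reweighing is $\kappa=(\Gamma-1)^2/(4\Gamma)$. We show that $O(dk^m\log(2dk))$ features, chosen without labels, reduce this bound to any constant above $\kappa\sin^2\frac{\pi}{2m+2}$, for every $p(y|x)$. Against a Gaussian kernel adversary, any constant below that value requires $\Omega(dk^{m+1})$ features. The required size is therefore polynomial in $k$, whereas stratification is exponential, and its exponent is an explicit staircase. With bounded labels, the revised class can be learned from polynomially many examples. With only a second moment bound, every fixed improvement on $\kappa$ can force exponentially many.

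## 1. Introduction

A hospital network that ships one regression model to many clinics would like to know that no clinic could do much better by refitting the model to its own case mix. Wen, Yu & Greiner (2014) formalised this wish. In their game, an adversary creates test distributions by mixing $k$ basis functions, such as Gaussian kernels. A *dominant strategy* is a model that is best in its class under all of these distributions. They give a test for its existence and, when the test fails, propose revising the model class as an alternative to reweighing.

This paper asks: **how large must the revised class be, so that a nearly dominant strategy exists whatever the labels turn out to be?**

The difficulty is that each new feature is also available to the refitted competitors. Consider three ways to revise a $d$-dimensional linear class when the frequencies of $q$ binary attributes may shift.

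- Fitting a separate model in every cell makes reweighing useless, but takes $d2^q$ features.
- Adding all interactions up to some order $m<q$ leaves the worst-case benefit of reweighing exactly where it was.
- A less obvious choice of about $dq$ features halves that benefit.

We make two contributions. First, we determine the trade-off between model size and the benefit of reweighing, up to one logarithmic factor in the size (Table 1). The upper bound holds for every training distribution and is achieved by ordinary least squares. The lower bound rules out every strategy in the class. Second, we study the number of labelled examples needed to compete with a revised class. It is polynomial for bounded labels and can be exponential for labels of bounded variance.

*Table 1. Best guarantee on the relative cost of not reweighing, for large $k$. Constants and a logarithm are omitted from the first row.*

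| Features | $d$ | $dk$ | $dk^2$ | $dk^3$ | $dk^m$ |
|---|---|---|---|---|---|
| Relative cost | $\kappa$ | $\kappa/2$ | $\kappa/4$ | $\approx0.146\kappa$ | $\kappa\sin^2\frac{\pi}{2m+2}$ |

Budgets between two columns buy nothing in the worst case. For example, $dk^{1.99}$ features are asymptotically no better than $dk^{1.01}$ when $d$ is fixed.

## 2. Related Work

The link between reweighing and misspecification goes back to White (1981) and Shimodaira (2000). Our adversary and our notion of dominance come from Wen et al. (2014). Later work studies when reweighing is needed for a given class (Gogolashvili et al., 2023; Ge et al., 2024), or replaces the estimator while keeping the class (Agarwal & Zhang, 2022; Amortila et al., 2024). We know of no earlier study of the smallest adequate class.

Multi-group learning and universal adaptability do build richer predictors (Tosh & Hsu, 2022; Kim et al., 2022), but their benchmark stays fixed as the predictor grows. Closest in spirit, Błasiok et al. (2024) show that loss minimisers over large neural networks are multicalibrated with respect to smaller networks, except at a few sizes that depend on the labels. Here one class must work for all labels, and its minimiser must compete with that same class.

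The two ends of our trade-off are classical. Weighted and ordinary least squares agree for all responses exactly when the class is invariant under the weights (Kruskal, 1968). For an arbitrary class, the Kantorovich and Wielandt inequalities bound their disagreement (Horn & Johnson, 2013, §7.4). The best general construction we know for getting below that bound is stratification: round the weights and fit one model per cell. It has dimension $d\,2^{O(k)}$ at fixed accuracy, and it is also the device behind the Weyl–von Neumann–Berg theorem (Berg, 1971).

Our proofs borrow several ideas. Slow rotation between two copies of a space is Berg's (1975) gradual exchange technique; see also Voiculescu (1991). We obtain a small second copy by leverage score sampling (Spielman & Srivastava, 2011). We use the two-subspace decomposition and the unitary dilation of Halmos (1969; 1950). The dimension lower bound accumulates angles, as in optimality proofs for quantum search (Zalka, 1999). Chao et al. (2017) found a related drop from exponential to polynomial dimension for nearly independent qubits. Their operators can be chosen freely, whereas ours are given.

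## 3. Model Revision as a Game

Let $\mu$ be the training distribution of $x$. Norms and inner products of functions are those of real $L^2(\mu)$, and operators carry the operator norm. A *linear class* is a finite-dimensional subspace $V\subseteq L^2(\mu)$, with orthogonal projection $P_V$. We always assume $\mathbb E y^2<\infty$.

Fix $\Gamma>1$. The adversary has positive bounded basis functions $w_1,\dots,w_k$ with $\sup w_j\le\Gamma\inf w_j$, and its strategy set is

$$\mathcal A=\Big\{w=\sum_{j=1}^k\alpha_jw_j\ \Big|\ \alpha_j\ge0,\ \mathbb Ew=1\Big\}.$$

Wen et al. also impose $\alpha_j\le B$. Our upper bounds hold for every $B$. Our lower bounds hold once $B$ lets the adversary play a single basis function. Write

$$L_w(f)=\mathbb E\big[w(x)(f(x)-y)^2\big],\qquad \rho=\frac{\Gamma-1}{\Gamma+1},\qquad \kappa=\frac{\rho^2}{1-\rho^2}=\frac{(\Gamma-1)^2}{4\Gamma}.$$

The unweighed loss is $L$, and its minimiser over $V$ is $\bar f=P_V\,\mathbb E[y|x]$.

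The learner is given $\mu$, the basis functions, and a class $V_0$ of dimension $d\ge1$. It must choose a revised class $V\supseteq V_0$ before $p(y|x)$ is chosen. This order matters, since otherwise it could add the regression function as a single feature. When $\mu$ is an empirical distribution, the task is to append columns to a design matrix before seeing the responses.

### 3.1. Measuring the Benefit of Reweighing

**Definition 1** (Approximate Dominance). *A model $f\in V$ is $\epsilon$-dominant if $L_w(f)\le(1+\epsilon)L_w(f')$ for all $w\in\mathcal A$ and all $f'\in V$.*

The case $\epsilon=0$ is the dominant strategy of Wen et al. The condition is linear in $w$, so it suffices to check it on the basis functions, scaled in any way.

**Definition 2** (Reweighing Gaps). *The gap $\bar\varepsilon(V)$ is the infimum of the $\epsilon\ge0$ such that $\bar f$ is $\epsilon$-dominant for every $p(y|x)$. The gap $\varepsilon^\dagger(V)$ is the infimum of the $\epsilon\ge0$ such that, for every $p(y|x)$, some $\epsilon$-dominant model exists.*

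We always have $\varepsilon^\dagger(V)\le\bar\varepsilon(V)\le\kappa$. The second inequality is the Kantorovich–Wielandt bound.

### 3.2. Two-Valued Adversaries

For a shift in one binary attribute, both gaps can be computed exactly.

**Definition 3** (Leakage). *Let $u$ take values in $\{\pm1\}$, and let $U$ be multiplication by $u$. The leakage of $V$ is $\delta_u(V)=\|(I-P_V)UP_V\|$.*

**Theorem 4.** *Against the two basis functions $1\pm\rho u$, every linear class satisfies*

$$\varepsilon^\dagger(V)=\bar\varepsilon(V)=\kappa\,\delta_u(V)^2 .$$

Model revision thus asks for a small subspace that contains $V_0$ and is nearly invariant under many commuting reflections. All theorems are proved in Appendix A.

## 4. Relating Model Size to the Benefit of Reweighing

For integers $m\ge0$, put

$$\epsilon_m=\kappa\sin^2\frac{\pi}{2m+2}.$$

**Theorem 5.** *Let $m\ge1$ and $0<\eta\le1$. For every $\mu$, every $d$-dimensional $V_0$ and every $k$ basis functions as above, there is a linear class $V\supseteq V_0$ with*

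$$\bar\varepsilon(V)\le\epsilon_m+\eta,\qquad \dim V\le C\,d\,k^m\log(2dk),$$

*where $C=\big(2(m+1)\Gamma/\eta\big)^{O(m)}$.*

The idea is as follows. Multiplication by a basis function changes the order of an interaction by at most one. A class of all interactions up to order $m$ therefore leaks only at the top order, but there it can leak completely. We copy the interactions onto a small random set of coordinates, on which we can afford arbitrary features. We then rotate the interactions of order $i$ towards their copies by the angle $i\pi/(2m+2)$. This spreads a right angle evenly over $m+1$ steps.

The matching lower bound uses the Gaussian kernels of Wen et al. In the **cube instance**, $x=(s,z)$ is uniform, with $s\in\{\pm1\}^q$ and $z$ a standard basis vector of $\mathbb R^d$. The class $V_0$ consists of the linear functions of $z$. The $k=2q$ basis functions are $\exp(-\|x-b\|^2/2)$, with centres $b=(\pm te_j,0)$ and $t=\frac12\log\Gamma$. Since $\|x\|$ is constant, they are proportional to $e^{\pm ts_j}$, and hence to $1\pm\rho s_j$.

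**Theorem 6.** *In the cube instance, suppose $V\supseteq V_0$ and $\varepsilon^\dagger(V)\le\kappa\sin^2\phi$, where $0\le\phi\le\pi/2$. Then*

$$\dim V\ \ge\ d\sum_{i\ge0:\ i\phi\le\pi/2}\binom qi\cos^2(i\phi).$$

Let $N(d,k,\epsilon)$ be the least $N$ such that every instance has a revised class of dimension at most $N$ and gap at most $\epsilon$. Either gap may be used.

**Corollary 7.** *If $m\ge1$ and $\epsilon_m<\epsilon<\epsilon_{m-1}$, then for all $d,k\ge1$,*

$$c\,dk^m\ \le\ N(d,k,\epsilon)\ \le\ C\,dk^m\log(2dk),$$

*where $c,C>0$ depend only on $\epsilon$ and $\Gamma$.*

The upper bound is Theorem 5. For the lower bound, write $\epsilon=\kappa\sin^2\phi$, so that $m\phi<\pi/2$, and keep the term $i=m$ of Theorem 6 with $q=\lfloor k/2\rfloor$. If $k<2m$, use $N\ge d$.

Away from the thresholds, the exponent of $k$ is therefore exactly

$$\left\lfloor\frac{\pi}{2\arcsin\sqrt{\epsilon/\kappa}}\right\rfloor .$$

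In particular, no robust estimator within the class has a better worst-case exponent than ordinary least squares. A bound on $\Gamma$ is necessary: as $\Gamma\to\infty$ with $q$ and $\epsilon$ fixed, the lower bound in Theorem 6 tends to $d2^q$.

## 5. Case Studies

### 5.1. Toy Examples

*Interactions do not help.* In the cube instance, let $V$ be spanned by the functions $z_a\prod_{j\in T}s_j$ with $|T|\le m$, where $m<q$. If $|T|=m$ and $j\notin T$, multiplying such a function by $s_j$ makes it orthogonal to $V$. The leakage is $1$, so both gaps equal $\kappa$.

*An exact exchange.* Suppose the data come from two sites. At the first, $s$ is uniform on $\{\pm1\}^q$. At the second, it is uniform on the rows of an orthogonal array of strength three. Stacking $q$ columns of a Sylvester–Hadamard matrix on their negatives gives such an array with at most $4q$ rows. The basis functions are $1\pm\rho s_j$.

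Let $\chi_0,\chi_1,\dots,\chi_q$ be the normalised restrictions of $1,s_1,\dots,s_q$ to the first site, and $\tilde\chi_j$ those to the second. Take $V_0=\operatorname{span}\{\chi_0\}$. Let $V$ be spanned by $\chi_0$, the sums $\chi_j+\tilde\chi_j$ for $j\ge1$, and all functions on the second site orthogonal to $\tilde\chi_0,\dots,\tilde\chi_q$. Then $\dim V\le4q$.

The two sites have the same moments up to order three. Lemma 11 below, with $m=1$ and $\xi=0$, therefore gives $\bar\varepsilon(V)\le\kappa/2$. By the proof of Theorem 6, any smaller constant needs $\Omega(q^2)$ features.

*The training distribution must be used.* Suppose one class $V\supseteq V_0$ has gap below $\kappa$ for every distribution on the domain of the cube instance. Then $V$ has the full dimension $d2^q$.

Otherwise, take a minimal set $\Omega$ on which $V$ does not realise all functions. By minimality, $V|_\Omega$ is a hyperplane whose normal $\lambda$ has no zero entry. Some $s_j$ takes both signs on $\Omega$, because $V\supseteq V_0$. We can therefore choose $\mu$ with support $\Omega$ so that $\sum_\Omega s_j\lambda^2/\mu=0$. Now $r=\lambda/\mu$ spans $V^\perp$ and $s_jr\in V$, so the leakage is $1$.

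### 5.2. Learning the Revised Class

For an orthonormal basis $\psi_1,\dots,\psi_D$ of $V$ and $n$ i.i.d. training examples, define the unweighed estimator

$$\hat f=\sum_{a=1}^D\Big(\frac1n\sum_{i=1}^ny_i\psi_a(x_i)\Big)\psi_a .$$

**Theorem 8.** *(a) If $\mathbb E[y^2|x]\le1$, then for every $w\in\mathcal A$,*

$$\mathbb E L_w(\hat f)\le(1+\bar\varepsilon(V))\min_VL_w+\Gamma D/n .$$

*(b) In the cube instance, let $V\ne\{0\}$ satisfy $\varepsilon^\dagger(V)\le(1-\gamma)\kappa$, where $0<\gamma\le1$. Let $n\le\frac\gamma4e^{\gamma^2q/8}$. For every learner, there is a noiseless $p(y|x)$ with $\mathbb Ey^2=1$ on which its output $f_n$ satisfies*

$$\mathbb EL(f_n)\ge\min_VL+\gamma/4 .$$

The learner in (b) may reweigh its data and may predict outside $V$. By comparison, the unrevised class of the cube instance has $\sum_a\psi_a^2=d$, so $\hat f$ learns it with excess unweighed loss at most $d/n$ whenever $\mathbb Ey^2\le1$.

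### 5.3. Other Losses

The same revised class also limits the benefit of reweighing for the hinge, logistic and absolute losses. Write $\|v\|_w^2=\mathbb E[wv^2]$.

**Theorem 9.** *Let $l(\cdot,y)$ be convex and $1$-Lipschitz, with $\mathbb E|l(0,y)|<\infty$. If $f_0$ minimises $\mathbb E\,l(f(x),y)$ over $V$, then for all $w\in\mathcal A$ and $f\in V$,*

$$\mathbb E[w\,l(f_0,y)]\le\mathbb E[w\,l(f,y)]+\sqrt{\bar\varepsilon(V)}\;\|f-f_0\|_w .$$

## 6. Conclusions

A linear class can always be revised, without labels, so that reweighing against $k$ bounded shifts gains little. At fixed accuracy the required size is polynomial in $k$, and the exponent rises by one each time the target gap passes below a value $\kappa\sin^2\frac{\pi}{2m+2}$. We have not determined whether the logarithm in Corollary 7 is necessary. At the isolated values $\epsilon=\epsilon_m$ with $m\ge1$, our bounds only place the exponent between $m$ and $m+1$.

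## References

Agarwal, A. and Zhang, T. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

Berg, I. D. An extension of the Weyl–von Neumann theorem to normal operators. *Trans. Amer. Math. Soc.*, 160, 1971.

Berg, I. D. On approximation of normal operators by weighted shifts. *Michigan Math. J.*, 21, 1975.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., and Nakkiran, P. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

Chao, R., Reichardt, B. W., Sutherland, C., and Vidick, T. Overlapping qubits. *ITCS*, 2017.

Ge, J., Tang, S., Fan, J., Ma, C., and Jin, C. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.

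Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M., and Filippone, M. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

Halmos, P. R. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 2, 1950.

Halmos, P. R. Two subspaces. *Trans. Amer. Math. Soc.*, 144, 1969.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 119, 2022.

Kruskal, W. When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.*, 39, 1968.

Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*, 90, 2000.

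Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40, 2011.

Tosh, C. and Hsu, D. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Voiculescu, D. A note on quasi-diagonal C\*-algebras and homotopy. *Duke Math. J.*, 62, 1991.

Wen, J., Yu, C.-N., and Greiner, R. Robust learning under uncertain test distributions: Relating covariate shift to model misspecification. *ICML*, 2014.

White, H. Consequences and detection of misspecified nonlinear regression models. *J. Amer. Statist. Assoc.*, 76, 1981.

Zalka, C. Grover's quantum searching algorithm is optimal. *Phys. Rev. A*, 60, 1999.

## Appendix A

### Proof of Theorem 4

Write $P=P_V$ and $g=\mathbb E[y|x]$. Choose an orthonormal eigenbasis $v_i$ of $PU|_V$, with eigenvalues $c_i$, and put $\sigma_i=\sqrt{1-c_i^2}$. When $\sigma_i>0$, define the unit vector $r_i\perp V$ by

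$$Uv_i=c_iv_i+\sigma_ir_i .$$

Since $U$ is an isometry, the $r_i$ are orthonormal, and so $\delta_u(V)=\max_i\sigma_i$. Since $U^2=I$, we have $Ur_i=\sigma_iv_i-c_ir_i$. The planes $\operatorname{span}\{v_i,r_i\}$ are therefore orthogonal and invariant under $P$ and $U$. On their common orthogonal complement, $P$ and $U$ commute.

The loss under $1\pm\rho u$ is $\langle(I\pm\rho U)(f-g),f-g\rangle$ plus a nonnegative noise term independent of $f$. It splits over the planes and the complement, and each part can be minimised separately. On the complement, $\bar f=Pg$ is optimal.

In one plane, drop the index and write the component of $f-g$ as $tv+br$. Here $b$ is fixed, $t$ is free, and $\bar f$ has $t=0$. The contribution to the loss is

$$(1\pm\rho c)t^2\pm2\rho\sigma tb+(1\mp\rho c)b^2. \tag{1}$$

Its minimum over $t$ is $b^2(1-\rho^2)/(1\pm\rho c)$. For either sign, its value at $t=0$ is this minimum multiplied by

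$$\frac{1-\rho^2c^2}{1-\rho^2}=1+\kappa\sigma^2 .$$

Summing gives $\bar\varepsilon(V)\le\kappa\delta_u(V)^2$.

For the converse, suppose $\delta_u(V)>0$, take a plane with $\sigma=\delta_u(V)$, and let $y=r(x)$. Only this plane contributes to the optimal losses, which are positive. Given any $f\in V$, one of the two signs makes the middle term of (1) nonnegative. For that sign, the loss of $f$ is at least $1+\kappa\sigma^2$ times the optimum. Hence $\varepsilon^\dagger(V)\ge\kappa\delta_u(V)^2$. □

### Proof of Theorem 5

Put $\tau=\pi/(2m+2)$. We use two lemmas, proved after the theorem. The first constructs a class with small leakage. The second is the rotation estimate used in that construction.

**Lemma 10.** *Let $u_1,\dots,u_k$ take values in $\{\pm1\}$, and let $0<\xi\le1/4$. There is $V\supseteq V_0$ with*

$$\max_j\delta_{u_j}(V)\le\sin\tau+(4m+20)\sqrt\xi,$$

$$\dim V\le12\,\xi^{-6}(5k/\xi^2)^m\,d\log\big(8d(k+1)^{m+1}\big).$$

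**Lemma 11.** *Let $U$ be a symmetric operator on a Euclidean space with $U^2=I$, and let $0\le\xi\le1$. Let $F=G_0\oplus\dots\oplus G_m$ be an orthogonal sum of subspaces. Write $P_i$ for the projection onto $G_0\oplus\dots\oplus G_i$, and $A=P_mU|_F$. Assume*

$$\|(I-P_{i+1})UP_i\|\le\xi\qquad(0\le i<m). \tag{2}$$

*Let $\mathcal H_1\perp\mathcal H_2$ be $U$-invariant subspaces, and let $J_a:F\to\mathcal H_a$ be isometries with*

$$\|J_a^*UJ_a-A\|\le4\xi\qquad(a=1,2). \tag{3}$$

*Let $\mathsf C$ and $\mathsf S$ act on $G_i$ as the scalars $\cos(i\tau)$ and $\sin(i\tau)$, and set*

$$Y=\{J_1\mathsf Cf+J_2\mathsf Sf: f\in F\}\oplus(\mathcal H_2\ominus J_2F).$$

*Then $\dim Y=\dim\mathcal H_2$ and $\|(I-P_Y)UP_Y\|\le\sin\tau+4m\xi+14\sqrt\xi$.*

#### Proof of the main theorem

Rescale each basis function so that $w_j=1+\rho h_j$ with $|h_j|\le1$. Let $R=\lceil6\Gamma^2/\eta\rceil$. For $1\le l\le R$, let $u_{jl}=1$ where $h_j\ge-1+(2l-1)/R$, and $u_{jl}=-1$ elsewhere. The average of $u_{j1},\dots,u_{jR}$ is within $1/R$ of $h_j$. Hence

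$$w_j'=\frac1R\sum_{l=1}^R(1+\rho u_{jl})$$

and $w_j$ are pointwise within a factor $1+\Gamma/R$ of each other.

Apply Lemma 10 to these $kR$ sign functions, choosing $\xi$ so that $(4m+20)\sqrt\xi=\eta/(2\Gamma)$. The resulting $V$ has the claimed dimension. Let $\delta\le1$ be its largest leakage. Since $\kappa\le\Gamma/4$, we have $\kappa\delta^2\le\epsilon_m+\eta/2$.

By Theorem 4 and linearity in the weight, $L_{w_j'}(\bar f)\le(1+\kappa\delta^2)L_{w_j'}(f)$ for all $f\in V$. Passing back to $w_j$ and using $1+\kappa\le\Gamma$,

$$1+\bar\varepsilon(V)\le(1+\Gamma/R)^2(1+\kappa\delta^2)\le1+\kappa\delta^2+3\Gamma^2/R\le1+\epsilon_m+\eta.\qquad\square$$

#### Proof of Lemma 10

**Step 1: coordinates.** Let $U_j$ be multiplication by $u_j$. The space

$$\mathcal H=\bigoplus_{t\in\{\pm1\}^k}\mathbf 1\{(u_1,\dots,u_k)=t\}\,V_0$$

is finite-dimensional, contains $V_0$, and is invariant under every $U_j$. We work inside it. Choosing an orthonormal basis in each summand gives a basis $(e_\nu)$ with $U_je_\nu=u_j(\nu)e_\nu$, where $u_j(\nu)=\pm1$.

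The leverages $\ell_\nu=\|P_{V_0}e_\nu\|^2$ sum to $d$. They are positive, because each $e_\nu$ is the restriction of a member of $V_0$ to a cell. Set

$$\beta=\xi^{-2}(5k/\xi^2)^m,\qquad M=3\beta\xi^{-2}\log\big(8d(k+1)^{m+1}\big),\qquad p_\nu=M\ell_\nu .$$

Call $\nu$ *heavy* if $p_\nu>\xi^2/2$, and *light* otherwise. The heavy coordinates span a space $\mathcal H_0$ of dimension at most $2Md/\xi^2$. Let $Q$ be the projection onto the light coordinates.

**Step 2: interactions with small leverage.** Define recursively

$$B_0=QP_{V_0}Q,\qquad B_{i+1}=(I-P_i)\Big(\sum_{j=1}^kU_jP_iU_j\Big)(I-P_i).$$

Here $G_i$ is the span of the eigenvectors of $B_i$ with eigenvalue above $\xi^2$, and $P_i$ is the projection onto $G_0\oplus\dots\oplus G_i$. The $G_i$ are mutually orthogonal and supported on light coordinates. Since $\operatorname{rank}B_{i+1}\le k\operatorname{rank}P_i$, the space $F=G_0\oplus\dots\oplus G_m$ has dimension at most $d(k+1)^m$.

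The eigenvalue threshold gives

$$\|(I-P_0)QP_{V_0}\|\le\xi. \tag{4}$$

It also gives (2) for every $U_j$, because

$$\|(I-P_{i+1})U_jP_i\|^2\le\|(I-P_{i+1})B_{i+1}(I-P_{i+1})\|\le\xi^2 .$$

Next, $P_{G_i}\preceq\xi^{-2}B_i$. Thus $\|P_0e_\nu\|^2\le\xi^{-2}\ell_\nu$. Using $U_je_\nu=\pm e_\nu$ and the triangle inequality,

$$\|P_{G_{i+1}}e_\nu\|^2\le\xi^{-2}\sum_j\|P_iU_j(I-P_i)e_\nu\|^2\le4k\xi^{-2}\|P_ie_\nu\|^2 .$$

By induction, the vectors $a_\nu=P_me_\nu$ satisfy

$$\|a_\nu\|^2\le\beta\ell_\nu. \tag{5}$$

**Step 3: a small copy.** Select each light coordinate independently with probability $p_\nu$, and let $\zeta_\nu$ be the indicator of selection. The selected coordinates span $\mathcal H_2$, and the other light coordinates span $\mathcal H_1$. For $f\in F$ with coordinates $f_\nu$, put

$$T_1f=\sum_\nu(1-\zeta_\nu)f_\nu e_\nu,\qquad T_2f=\sum_\nu\zeta_\nu p_\nu^{-1/2}f_\nu e_\nu,$$

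where sums run over light coordinates. With $U_0=I$ and $u_0=1$, we have for $0\le j\le k$

$$T_2^*U_jT_2-P_mU_j|_F=\sum_\nu X_\nu,\qquad X_\nu=(\zeta_\nu/p_\nu-1)\,u_j(\nu)\,a_\nu a_\nu^{\mathsf T}. \tag{6}$$

By (5) and $\sum_\nu a_\nu a_\nu^{\mathsf T}=I_F$, both $\|X_\nu\|$ and $\|\sum_\nu\mathbb EX_\nu^2\|$ are at most $\beta/M$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent, centred, symmetric $D\times D$ matrices with $\|X_\nu\|\le b$ and $\|\sum\mathbb EX_\nu^2\|\le\sigma^2$, it gives

$$\Pr\Big(\big\|\textstyle\sum X_\nu\big\|\ge\xi\Big)\le2D\exp\Big(-\dfrac{\xi^2/2}{\sigma^2+b\xi/3}\Big).$$

So the probability that (6) has norm above $\xi$ for some $j$ is at most

$$2d(k+1)^{m+1}e^{-\xi^2M/(3\beta)}=1/4 .$$

By Markov's inequality, $\dim\mathcal H_2>2Md$ has probability at most $1/2$. Fix an outcome for which neither event occurs.

The case $j=0$ gives $\|T_2^*T_2-I\|\le\xi$. Since $p_\nu\le\xi^2/2$,

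$$\|f-T_1f\|^2\le\tfrac12\xi^2\|T_2f\|^2\le\xi^2\|f\|^2 .$$

All singular values of $T_1$ and $T_2$ therefore lie in $[1-\xi,1+\xi]$. The isometries $J_a=T_a(T_a^*T_a)^{-1/2}$ map $F$ into $\mathcal H_a$ and satisfy $\|J_a-T_a\|\le\xi$. In particular,

$$\|J_1f-f\|\le2\xi\|f\|. \tag{7}$$

For each $U_j$, (7) gives (3) with $a=1$. For $a=2$, the error in (3) is at most $\xi(2+\xi)+\xi\le4\xi$, by our bound on (6).

**Step 4: exchange.** The space $Y$ of Lemma 11 does not depend on $j$. Put $V'=\mathcal H_0\oplus Y$. Since $\mathcal H_0$ is invariant, the lemma gives

$$\max_j\delta_{u_j}(V')\le\sin\tau+4m\xi+14\sqrt\xi,\qquad \dim V'\le4Md/\xi^2 .$$

**Step 5: exact containment.** We have $J_1G_0\subseteq Y$. For a unit vector $f\in V_0$, the vector $(I-Q)f+J_1P_0Qf$ therefore lies in $V'$. By (4) and (7), it is within $3\xi<1$ of $f$.

It follows that $V_1=P_{V'}V_0$ has dimension $d$, and that the largest principal angle between $V_0$ and $V_1$ has sine at most $3\xi$. Thus $\|P_{V_0}-P_{V_1}\|\le3\xi$.

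A vector of $V'$ that is orthogonal to $V_1$ is also orthogonal to $V_0$. Hence

$$V=V_0\oplus(V'\ominus V_1)$$

is an orthogonal sum with $\dim V=\dim V'$ and $\|P_V-P_{V'}\|\le3\xi$. Each leakage increases by at most $6\xi$, which proves the lemma. □

#### Proof of Lemma 11

The dimension formula follows from $\mathsf C^2+\mathsf S^2=I$. For a symmetric contraction $B$ on $F$, define the symmetric orthogonal operator

$$H(B)=\begin{pmatrix}B&(I-B^2)^{1/2}\\(I-B^2)^{1/2}&-B\end{pmatrix}\quad\text{on }F\oplus F.$$

Put $A_a=J_a^*UJ_a$ and $H=H(A)$. Positive semidefinite matrices satisfy $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). So (3) gives

$$\|H(A_a)-H\|\le4\xi+\sqrt{8\xi}\le7\sqrt\xi. \tag{8}$$

The operator $(I-J_aJ_a^*)UJ_a$ has Gram operator $I-A_a^2$. Its polar decomposition yields a contraction $K_a:F\to\mathcal H_a\ominus J_aF$ with

$$UJ_a=J_aA_a+K_a(I-A_a^2)^{1/2}. \tag{9}$$

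Since $\mathcal H_1\oplus\mathcal H_2$ is invariant, it suffices to bound $\langle Uv,r\rangle$ for unit vectors $v\in Y$ and $r\in(\mathcal H_1\oplus\mathcal H_2)\ominus Y$. These have the form

$$v=J_1\mathsf Cf+J_2\mathsf Sf+v',\qquad r=-J_1\mathsf Sg+J_2\mathsf Cg-r',$$

with $f,g\in F$, $v'\in\mathcal H_2\ominus J_2F$ and $r'\in\mathcal H_1\ominus J_1F$. The vectors $\tilde f=(f,K_2^*v')$ and $\tilde g=(g,K_1^*r')$ have norm at most $1$. Put $\tilde{\mathsf C}=\mathsf C\oplus0$ and $\tilde{\mathsf S}=\mathsf S\oplus I$. By (9),

$$\begin{aligned}\langle Uv,r\rangle&=\langle J_2\mathsf Sf+v',\,UJ_2\mathsf Cg\rangle-\langle UJ_1\mathsf Cf,\,J_1\mathsf Sg+r'\rangle\\&=\big\langle\big(\tilde{\mathsf C}H(A_2)\tilde{\mathsf S}-\tilde{\mathsf S}H(A_1)\tilde{\mathsf C}\big)\tilde f,\ \tilde g\big\rangle .\end{aligned}$$

By (8), this is at most $\|\Delta\|+14\sqrt\xi$, where $\Delta=\tilde{\mathsf C}H\tilde{\mathsf S}-\tilde{\mathsf S}H\tilde{\mathsf C}$.

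Call the second summand of $F\oplus F$ block $m+1$. Because $(m+1)\tau=\pi/2$, the operators $\tilde{\mathsf C}$ and $\tilde{\mathsf S}$ act on block $i$ as $\cos(i\tau)$ and $\sin(i\tau)$ for every $0\le i\le m+1$. Hence

$$\Delta_{il}=\sin\big((l-i)\tau\big)\,H_{il}.$$

We claim that $\|H_{il}\|\le\xi$ whenever $|i-l|\ge2$. For $i,l\le m$, this follows from (2). For $i=m+1$ and $l\le m-1$, it follows from (2) and the identity $\|(I-A^2)^{1/2}f\|=\|(I-P_m)Uf\|$. Symmetry covers the remaining case.

Let $H'$ have blocks $\sin((l-i)\pi/2)H_{il}$. If $Z$ is the complex unitary that acts on block $l$ as $(\sqrt{-1})^l$, then

$$H'=\frac{Z^*HZ-ZHZ^*}{2\sqrt{-1}},$$

so $\|H'\|\le1$. The difference $\Delta-(\sin\tau)H'$ vanishes on the three central block diagonals. Each of the other $2m$ block diagonals has norm at most $2\xi$. Therefore $\|\Delta\|\le\sin\tau+4m\xi$. □

### Proof of Theorem 6

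The adversary can play both of $1\pm\rho s_j$, so Theorem 4 gives $\delta_{s_j}(V)\le\sin\phi$ for every $j$.

For a unit vector $f$, let $\theta(f)=\arccos\|P_Vf\|$ be its spherical distance to the unit sphere of $V$. Let $v$ be a nearest point of that sphere. Multiplication by $s_j$ preserves angles, and $\theta(s_jv)\le\phi$. The triangle inequality gives

$$\theta(s_jf)\le\theta(f)+\phi .$$

The functions $f_{a,T}=\sqrt d\,z_a\prod_{j\in T}s_j$ are orthonormal, and $f_{a,\emptyset}\in V$. Thus $\theta(f_{a,T})\le|T|\phi$, and

$$\dim V=\operatorname{tr}P_V\ge\sum_{a,T}\|P_Vf_{a,T}\|^2\ge d\sum_{i:\ i\phi\le\pi/2}\binom qi\cos^2(i\phi).\qquad\square$$

### Proof of Theorem 8

(a) Every $w\in\mathcal A$ satisfies $w\le\Gamma$, and $\hat f$ is unbiased for $\bar f$. Hence

$$\mathbb EL_w(\hat f)=L_w(\bar f)+\mathbb E\|\hat f-\bar f\|_w^2\le L_w(\bar f)+\frac\Gamma n\sum_a\mathbb E[y^2\psi_a^2]\le L_w(\bar f)+\frac{\Gamma D}n .$$

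Now apply Definition 2.

(b) Let $P=P_V$ and $D=\dim V$, and let $U_j$ be multiplication by $s_j$. By Theorem 4, $\delta_{s_j}(V)^2\le1-\gamma$. Every eigenvalue of $PU_j|_V$ therefore has square at least $\gamma$.

For $t\in\{\pm1\}^q$, let $E_t$ be multiplication by $\mathbf 1\{s=t\}$. Since $U_j=\sum_tt_jE_t$,

$$\gamma qD\le\sum_j\operatorname{tr}(PU_jPU_j)=\sum_t\operatorname{tr}\Big(PE_tP\sum_jt_jU_j\Big).$$

The operators $PE_tP$ are positive semidefinite, have range in $V$, and have traces summing to $D$. So there are a sign vector $t$ and a unit vector $v\in V$ with $\mathbb E[v^2\,(s\cdot t)]\ge\gamma q$.

Let $\Omega=\{s\cdot t\ge\gamma q/2\}$. Then $\|\mathbf 1_\Omega v\|^2\ge\gamma/2$, while Hoeffding's inequality gives $\mu(\Omega)\le e^{-\gamma^2q/8}$. Put $g=\mathbf 1_\Omega v/\|\mathbf 1_\Omega v\|$, and consider the two labellings $y=\pm g(x)$. For both,

$$\min_VL\le1-\langle g,v\rangle^2\le1-\gamma/2 .$$

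With probability at least $1-\gamma/4$, no training point falls in $\Omega$. On that event the two labellings produce the same sample, and any output $f_n$ satisfies $\frac12(\|f_n-g\|^2+\|f_n+g\|^2)\ge1$. One of the two labellings therefore has $\mathbb EL(f_n)\ge1-\gamma/4$. □

### Proof of Theorem 9

Write $\epsilon=\bar\varepsilon(V)$ and $v=f-f_0$, and assume $v\ne0$. For $r\perp V$, apply Definition 2 to the labels $y=r(x)$. Comparing $\bar f=0$ with the best multiple of $v$ gives

$$\|r\|_w^2\le(1+\epsilon)\big(\|r\|_w^2-\langle wv,r\rangle^2/\|v\|_w^2\big).$$

Hence $|\langle wv,r\rangle|\le\sqrt\epsilon\,\|v\|_w\|r\|_w$ for all $r\perp V$.

Let $v'$ minimise $\mathbb E[(wv-v')^2/w]$ over $V$, and put $r=(wv-v')/w$. The normal equations give $r\perp V$, so $\|r\|_w^2=\langle wv,r\rangle$. Since $\mathbb Ew=1$,

$$\mathbb E|wv-v'|=\mathbb E[w|r|]\le\|r\|_w\le\sqrt\epsilon\,\|v\|_w .$$

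Return to the labels of the theorem. Let $l'(h)$ be the one-sided derivative of $l(\cdot,y)$ at $f_0(x)$ in the direction $h(x)$. It is positively homogeneous and $1$-Lipschitz in $h(x)$. Optimality of $f_0$ and dominated convergence give $\mathbb E\,l'(v')\ge0$. By convexity,

$$\mathbb E\big[w\,(l(f,y)-l(f_0,y))\big]\ge\mathbb E\,l'(wv)\ge\mathbb E\,l'(v')-\mathbb E|wv-v'|\ge-\sqrt\epsilon\,\|v\|_w.\qquad\square$$
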